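# Representing Bayesian Networks by Polynomially Many Weighted Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Poole showed that every marginal of a Bayesian network is a sum over the minimal explanations in a Horn theory. That sum can be exponentially long. We give a translation in which explanations carry signed weights, and prove for every network a geometric error bound for the sum over short explanations. Poole's identity is the limiting case. If each variable has boundedly many values and at most $k$ parents, and each table has $\chi^2$ contraction coefficient at most $\eta<1/k$, then $\mathrm{poly}(1/\varepsilon)$ explanations determine a variable's marginal to within $\varepsilon$, whatever the size or shape of the network. The threshold $k\eta=1$ is exact.

## 1 Introduction

Poole [1991, Lemma 3.4 and Theorem 3.5] translates a Bayesian network into probabilistic Horn abduction and proves

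$$P(H)=\mathcal M(H'),\qquad P(x=v\mid obs)=\frac{\mathcal M(obs'\wedge x(v))}{\mathcal M(obs')}. \tag{1}$$

Here $H'$ is the conjunction of atoms expressing an assignment $H$, and $\mathcal M$ adds the priors of its minimal explanations. Each explanation fixes a value for every ancestor of the query. When the table entries are bounded away from zero and one, exponentially many explanations are therefore needed to collect any fixed part of the sum.

We strengthen (1) so that only short explanations have to be found. There are three contributions:

- For every network, the explanations that expand at most $m$ variables give (1) up to an explicit error that falls geometrically in $m$. Their weights do not depend on the network (theorem 3.5).

- When $k\eta<1$, this yields a deterministic, fully polynomial approximation scheme whose work is independent of the size, depth, treewidth and out-degree of the network (theorem 4.2). For binary networks with entries in $[\frac{1-\theta}2,\frac{1+\theta}2]$ it applies for $\theta<1/\sqrt k$. Ordinary sums of explanations, and Dobrushin's condition, cover this class only up to $\theta=1/k$. For example, every binary network with at most two parents per variable and entries in $[0.15,0.85]$ is now covered.

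- The condition $k\eta<1$ cannot be relaxed. For the binary class just described, $1/\sqrt k$ is optimal up to a factor $\sqrt{\pi/2}+o(1)$ unless promise-BPP can be derandomised (theorem 5.2).

The proof extends the contraction argument of Evans and Schulman [1999] and Polyanskiy and Wu [2017] to hypotheses with complex priors. It then extrapolates in the manner of Barvinok [2016].

## 2 Explanations and Contraction

### 2.1 Horn abduction

We use the framework of Poole [1991]. A theory consists of a set $F$ of Horn clauses and a set of hypotheses, each with a prior. An **explanation** of $g$ is a set $E$ of hypotheses such that $F\cup E$ entails $g$ and does not entail *false*. We write $expl(g)$ for the explanations that are minimal under inclusion. The prior of such an explanation is the product of the priors of its members, and may be zero.

A network has $n$ variables, each with at most $d$ values and at most $k$ parents. Variable $a$ has parent set $\Pi_a$ and table $K_a(v\mid\pi)$. We regard $K_a$ as a stochastic matrix whose rows are indexed by the parent tuples $\pi$.

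### 2.2 Contraction of a table

For a nonnegative vector $p$, and a complex vector $u$ that vanishes wherever $p$ does, put

$$\|u\|_p^2=\sum_{i:\,p_i>0}|u_i|^2/p_i .$$

By Cauchy–Schwarz, merging coordinates cannot increase this quantity, and

$$\|u+u'\|_{p+p'}^2\le\|u\|_p^2+\|u'\|_{p'}^2. \tag{2}$$

The **contraction coefficient** $\eta(K)$ is the least $\eta\ge0$ such that $\|gK\|_{pK}^2\le\eta\|g\|_p^2$ for every distribution $p$ and every real $g$ of sum zero that vanishes where $p$ does. This is the usual $\chi^2$ coefficient. The following bounds are known.

- $\eta(K)$ is at most the largest total variation distance between two rows [Polyanskiy and Wu, 2017, Theorem 1].
- A binary table with entries in $[\frac{1-\theta}2,\frac{1+\theta}2]$ factors through a binary symmetric channel, so $\eta(K)\le\theta^2$ [Polyanskiy and Wu, 2017, equation (16)].
- If $K(v\mid\pi)\le\lambda K(v\mid\pi')$ for all $v,\pi,\pi'$, then $\eta(K)\le\big(\frac{\lambda-1}{\lambda+1}\big)^2$ [Asoodeh and Zhang, 2024].

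### 2.3 Probes

For a vector $u$ on parent tuples and $J\subseteq\Pi_a$, let $u_J$ be its marginal on $J$. In particular $u_\emptyset$ is the sum of its entries.

**Definition 2.1** A **probe** for $a$ is a random set $J\subseteq\Pi_a$ such that, for all $p$ and $u$ as above,

$$\|uK_a\|^2_{pK_a}\le\mathbb E\,\|u_J\|^2_{p_J}.$$

This is a "less noisy" comparison of channels in its $\chi^2$ form [Makur and Polyanskiy, 2018].

Every variable has a **standard probe**, equal to $\Pi_a$ with probability $\eta=\eta(K_a)$ and empty otherwise. To see this, scale $p$ to have sum one and write $u=u_\emptyset p+g$. Applying the definition of $\eta$ to the real and imaginary parts of $g$ gives

$$\|uK_a\|_{pK_a}^2=|u_\emptyset|^2+\|gK_a\|_{pK_a}^2\le|u_\emptyset|^2+\eta\|g\|_p^2=(1-\eta)|u_\emptyset|^2+\eta\|u\|_p^2 .$$

Structured tables can have smaller probes. Suppose $K_a$ is a mixture $\sum_i\alpha_iK_i$ in which $K_i$ depends only on the parents in $J_i$. By (2), we may take $J_i$ with probability $\alpha_i\eta(K_i)$, and the empty set with the remaining probability.

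Draw a probe $J_a$ for each variable, independently. The **cluster** of a set $A$ of variables is the least set that contains $A$ and contains $J_a$ whenever it contains $a$. Let $T(A)$ be the number of cluster members whose probe is nonempty. Probes occur only in the analysis.

## 3 Representing Bayesian networks with switches

For each variable $a$, with parents $b_1,\dots,b_l$, choose any tuple $\pi_a^\circ$ of default parent values. Introduce two switch hypotheses, $on\_a$ and $off\_a$, and the clauses

$$
\begin{aligned}
a(V)&\leftarrow on\_a\wedge b_1(V_1)\wedge\dots\wedge b_l(V_l)\wedge c\_a(V,V_1,\dots,V_l)\\
a(V)&\leftarrow off\_a\wedge c\_a(V,\pi_a^\circ)\\
false&\leftarrow on\_a\wedge off\_a\\
false&\leftarrow a(v)\wedge a(v')\qquad(v\ne v').
\end{aligned}
$$

As in Poole's translation, $c\_a(v,\pi)$ is a hypothesis with prior $K_a(v\mid\pi)$. Every $on\_a$ has prior $z$ and every $off\_a$ has prior $1-z$. Variables without parents are treated in the same way.

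For an explanation $E$, let $i(E)$ count its $on$ hypotheses and $j(E)$ its $off$ hypotheses. Let $P^\circ(E)$ be the product of the priors of its other hypotheses.

Fix an integer $N\ge1$ and write $L_N=\sum_{l=1}^N1/l$. Define

$$\varphi(\zeta)=\frac1{L_N}\sum_{l=1}^N\frac{\zeta^l}{l},\qquad w_m(i,j)=\sum_{l=0}^m[\zeta^l]\;\varphi(\zeta)^i\big(1-\varphi(\zeta)\big)^j,$$

where $[\zeta^l]$ extracts a coefficient. Our replacement for $\mathcal M$ is

$$\mathcal M_m(H')=\sum_{E\in expl(H')}w_m\big(i(E),j(E)\big)\,P^\circ(E).$$

The weights are rational. Since $\varphi(0)=0$, only explanations with $i(E)\le m$ contribute.

**Example 3.1** For $N=1$ we have $w_m(i,j)=\sum_{l=0}^{m-i}(-1)^l\binom jl$. Suppose $a$ has parents $b_1$ and $b_2$. Let $Q_S$ be the sum of $P^\circ(E)$ over the minimal explanations of $a(v)$ in which exactly the variables of $S$ are on. Then

$$\mathcal M_2(a(v))=Q_{\{a,b_1\}}+Q_{\{a,b_2\}}-Q_{\{a\}}.$$

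Each parent is expanded separately, and the part counted twice is subtracted.

### 3.1 Explanations and complex priors

For complex $z$, let $P_z$ be the product of the tables

$$K_a^z(v\mid\pi)=zK_a(v\mid\pi)+(1-z)K_a(v\mid\pi_a^\circ).$$

Marginals of $P_z$ are defined by summation, and $P_1=P$. From now on $H$ ranges over the assignments to a set $A$ of variables.

**Lemma 3.2** *For every complex $z$,*

$$P_z(H)=\sum_{E\in expl(H')}z^{i(E)}(1-z)^{j(E)}P^\circ(E).$$

*At most $2^{|A|}(2d)^{km}$ of these explanations have $i(E)\le m$, and a backward search from $A$ lists them.*

The next lemma is the central estimate. The terms of the sum above can be very large in absolute value, and the lemma controls how far they cancel.

**Lemma 3.3** *For every complex $z$, with $R=|z|+|1-z|$,*

$$\sum_H|P_z(H)|\le\Big(\mathbb E\,R^{2T(A)}\Big)^{1/2}.$$

**Lemma 3.4** *Let $R_N$ be the maximum of $|\varphi(\zeta)|+|1-\varphi(\zeta)|$ on the circle $|\zeta|=1+1/N$. Then $R_1=5$, and $R_N\le1+10/L_N$ for all $N$.*

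The lemmata are proved in appendix A.

### 3.2 Posterior probabilities from short explanations

**Theorem 3.5** *Take any Bayesian network, any choice of probes, any set $A$ of variables, and integers $N\ge1$, $m\ge0$. Put*

$$e_m=N\,(1+1/N)^{-m}\Big(\mathbb E\,R_N^{2T(A)}\Big)^{1/2}.$$

1. *We have $\sum_H|P(H)-\mathcal M_m(H')|\le e_m$.*

2. *Let $A$ consist of the observed variables and one further variable $x$. If $P(obs)>0$ and $\mathcal M_m(obs')\neq0$, then*
$$\left|P(x=v\mid obs)-\frac{\mathcal M_m(obs'\wedge x(v))}{\mathcal M_m(obs')}\right|\le\frac{e_m}{|\mathcal M_m(obs')|}.$$

3. *For $m\ge Nn$ both errors are zero, and $\mathcal M_m$ is, term by term, the sum $\mathcal M$ of (1).*

**Proof:** Consider the vector of polynomials

$$G(\zeta)=\big(P_{\varphi(\zeta)}(H)\big)_H=\sum_lG_l\zeta^l .$$

Since $\varphi(1)=1$, the entries of $G(1)$ are the numbers $P(H)$. By lemma 3.2, the entries of $\sum_{l\le m}G_l$ are the numbers $\mathcal M_m(H')$.

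Let $r=1+1/N$. Lemma 3.3 and Cauchy's integral formula on $|\zeta|=r$ bound the $\ell_1$ norm of $G_l$ by $r^{-l}(\mathbb E R_N^{2T(A)})^{1/2}$. Part 1 follows because $\sum_{l>m}r^{-l}=Nr^{-m}$.

Truncation is linear, so $\mathcal M_m(obs')=\sum_{v'}\mathcal M_m(obs'\wedge x(v'))$. Write $\Delta_{v'}=\mathcal M_m(obs'\wedge x(v'))-P(obs,\,x=v')$ and $p=P(x=v\mid obs)$. Then

$$\mathcal M_m(obs'\wedge x(v))-p\,\mathcal M_m(obs')=(1-p)\Delta_v-p\sum_{v'\ne v}\Delta_{v'}.$$

By part 1 this has modulus at most $e_m$, which gives part 2.

Finally, $i(E)+j(E)\le n$, so nothing is truncated when $m\ge Nn$. The weight is then $1$ if $j(E)=0$ and $0$ otherwise. The explanations with $j(E)=0$ are Poole's explanations with their $on$ switches added. □

## 4 Shortest-first abduction

The expectation in theorem 3.5 can be bounded one table at a time.

**Lemma 4.1** *Let $\Lambda\ge1$, and suppose numbers $\gamma_a\ge1$ satisfy*

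$$\mathbb E\Big[\Lambda^{\mathbf 1[J_a\ne\emptyset]}\prod_{b\in J_a}\gamma_b\Big]\le\gamma_a\quad\text{for all }a.$$

*Then $\mathbb E\,\Lambda^{T(A)}\le\prod_{a\in A}\gamma_a$.*

In any network, one forward pass gives such numbers. When the tables contract enough, a single constant serves for all variables. For instance, suppose $k\,\eta(K_a)\le1/67$ for all $a$. As $25e-1<67$, we may take $N=1$, $\Lambda=25$ and $\gamma_a=1+1/k$, and obtain

$$e_m\le2^{-m}(1+1/k)^{|A|/2}.$$

Larger values of $N$ reach the whole subcritical range.

**Theorem 4.2** *Fix $k$, $d$ and $\kappa<1$. Consider the networks in which every variable has a probe with $\mathbb E|J_a|\le\kappa$. These include all networks with $|\Pi_a|\,\eta(K_a)\le\kappa$ for every $a$. There are a constant $C$ and a deterministic procedure that, given $0<\varepsilon<1$ and observations of positive probability, finds $P(x=v\mid obs)$ to within $\varepsilon$ using at most*

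$$\left(\frac{2^{|obs|+1}}{\varepsilon\,P(obs)}\right)^{C}$$

*explanations, table lookups and arithmetic operations. The procedure needs to know neither the probes nor $P(obs)$.*

**Proof:** We may assume that $x$ is unobserved. Choose a rational $\gamma>1$ with $\kappa\gamma^{k-1}<1$. For $0\le l\le k$ we have $\gamma^l\le1+l\gamma^{k-1}(\gamma-1)$, so

$$\mathbb E\,\gamma^{|J_a|}\le1+\kappa\gamma^{k-1}(\gamma-1)<\gamma .$$

Lemma 4.1 therefore applies with every $\gamma_a=\gamma$ and

$$\Lambda=\frac{\gamma}{1+\kappa\gamma^{k-1}(\gamma-1)}>1.$$

By lemma 3.4 there is an $N$, depending only on $k$ and $\kappa$, with $R_N^2\le\Lambda$. Hence

$$e_m\le\bar e_m:=N\gamma^{|A|/2}(1+1/N)^{-m}.$$

For $m=0,1,2,\dots$, compute the numerator and denominator in theorem 3.5(2). Return their ratio as soon as $\bar e_m\le\varepsilon|\mathcal M_m(obs')|$. That theorem shows the answer is correct.

The test succeeds once $\bar e_m\le\varepsilon P(obs)/2$, because then $\mathcal M_m(obs')\ge P(obs)/2$. So the procedure stops with

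$$m=O\Big(|obs|+1+\log\frac1{\varepsilon P(obs)}\Big).$$

Lemma 3.2 bounds the number of explanations. The weights, and the contribution of each explanation, take a number of operations polynomial in $m+|A|$. □

For rational tables the bit cost has a further factor polynomial in the length of the entries. If all entries are at least a fixed $\delta>0$, then $P(obs,\,x=v)\ge\delta^{|obs|+1}$. We then obtain *relative* error $\varepsilon$, given $O(\log n)$ observations, in time polynomial in the input size and $1/\varepsilon$.

Unless P = NP, no polynomial bound holds for arbitrary observations, even with $k=3$ and any fixed $\eta>0$. Following Dagum and Luby [1993], take a 3-CNF formula on fair bits. Give each clause a variable that is 1 with probability $\eta$ if the clause holds, and is 0 if it fails. Observing all these variables to be 1 makes the posterior uniform on the satisfying assignments. Estimates within $1/3$ would then find such an assignment bit by bit.

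## 5 Limits

We first show that ordinary sums of explanations cannot achieve theorem 4.2.

Call a translation **tablewise** if it has the following form. Each variable $a$ has its own hypotheses, whose joint state $\omega_a$ is independent of those of the other variables. The body of a rule for $a$ consists of some of these hypotheses and of value atoms for some parents of $a$. For each $\omega_a$ and each parent tuple $\pi$, the rules derive exactly one value $\psi_a(\omega_a,\pi)$, and this value has distribution $K_a(\cdot\mid\pi)$.

A **tree of height $h$** is a complete $k$-ary tree directed from its $k^h$ sources to one terminal variable.

**Proposition 5.1** *Let $1/k<\theta<1$. Take a binary-valued tree of height $h$ with fair sources, in which every other variable equals the parity of its parents with probability $(1+\theta)/2$. In any tablewise translation, consider the explanations, of either value of the terminal, that have a proof involving at most $h$ variables. Their disjunction has probability at most $s_*<1$, where $s_*$ depends only on $k$ and $\theta$.*

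Thus for $1/k<\theta<1/\sqrt k$, explanations with proofs of bounded size miss a fixed share of the mass. The weighted sums nevertheless converge geometrically, uniformly over all networks with entries in that range.

Next we show that the threshold applies to every deterministic method. For odd $k$, let

$$\mu_k=k\,2^{1-k}\binom{k-1}{(k-1)/2}\sim\sqrt{2k/\pi}.$$

**Theorem 5.2** *Fix $k\ge2$ and rational $\eta,\theta\in(0,1)$. Consider estimating, to additive error $\varepsilon$, the marginal of one variable in a binary network with at most $k$ parents per variable.*

1. *If $k\eta=1$, then on networks with all $\eta(K_a)\le\eta$, any deterministic algorithm reads $2^{\Omega(1/\varepsilon)}$ tables in the worst case.*

2. *If $k\eta>1$, then on the same class, for some constant $\varepsilon>0$, any deterministic algorithm reads $\Omega(n)$ tables in the worst case, and the problem is hard for promise-BPP.*

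3. *If $k$ is odd and $\theta\mu_k>1$, then for some constant $\varepsilon>0$ the problem is hard for promise-BPP on networks with all entries in $[\frac{1-\theta}2,\frac{1+\theta}2]$.*

For even $k$, part 3 can be used with $k-1$. Both results are proved in appendix B.

## 6 Comparison with Other Work

The bounds of Poole [1991; 1993], and the bounded approximation of ProbLog [De Raedt et al., 2007], rely on the unexplored probability mass becoming small. Poole [1996] exploits skewed tables to make this happen. Proposition 5.1 shows that it need not happen in our range. The same obstacle meets backward simulation from decompositions of the tables [Kalikow, 1990], and hence its derandomisation by enumeration in the style of Feng et al. [2022]. Negative weights were used in probabilistic logic programs by Buchman and Poole [2017], to gain expressive power.

The closest work is that of Evans and Schulman [1999] and Polyanskiy and Wu [2017, Theorem 5]. They bound the influence of distant variables by percolation with probabilities $\eta(K_a)$. The condition $k\eta<1$, and the induction that removes the last variable, are theirs. Their bound allows one to cut the network at depth $O(\log(1/\varepsilon))$, but summing over what remains can take $2^{\mathrm{poly}(1/\varepsilon)}$ steps. Lemma 3.3 lets every table move at once in a complex direction, and this reduces the cost to $\mathrm{poly}(1/\varepsilon)$.

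Dagum and Luby [1997] treat networks without extreme entries and need no contraction condition. Their polynomial algorithm is randomised. Their deterministic one takes time $2^{(\log n)^{D}}$, with $D$ linear in the depth.

Extrapolation through a polynomial map is due to Barvinok [2016], and the computation of coefficients from small connected sets to Patel and Regts [2017]. Liu et al. [2025] use Markov chains with complex weights to exclude zeros of partition functions. Barvinok [2024] obtains a square-root dependence on arity for undirected models. Applied to the logarithms of the tables, his theorem allows arbitrary observations, but needs $\theta=O(1/(\Delta\sqrt k))$, where $\Delta$ bounds the number of children. Theorem 4.2 places no bound on $\Delta$.

Recent deterministic schemes for spin systems assume coupling independence and bounded degree [Chen et al., 2024], or treat pairwise interactions [Yin and Zhang, 2026]. Dobrushin's condition, that the influences of the parents sum to less than one, fails for parity tables once $k\theta\ge1$. It does admit some tables with many weak parents and $k\eta>1$, and we do not claim to cover all of those.

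## 7 Conclusion

The correspondence between probabilities and explanations survives truncation, provided the short explanations are reweighted. Below $k\eta=1$ this gives deterministic inference with a certified error, at a cost polynomial in $1/\varepsilon$ and independent of the size of the network. At and above that threshold no such procedure exists.

The exponent $C$ given by our proof grows rapidly as $\kappa$ approaches one, so we make no claim of practical speed near the threshold. For binary tables centred at one half, the range between $1/\sqrt k$ and $1/\mu_k$ is not settled here.

## A Proofs of Lemmata

**Proof of lemma 3.2:** For a set $S$ of variables, let $\bar S=A\cup\bigcup_{a\in S}\Pi_a$. Call $S$ *rooted* if $S\subseteq\bar S$. For rooted $S$, and an assignment $\sigma$ to $\bar S$ extending $H$, put

$$E(S,\sigma)=\{on\_a,\ c\_a(\sigma_a,\sigma_{\Pi_a}):a\in S\}\cup\{off\_a,\ c\_a(\sigma_a,\pi_a^\circ):a\in\bar S\setminus S\}.$$

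These sets are distinct, and we claim they are exactly the minimal explanations of $H'$.

By induction in topological order, $E(S,\sigma)$ derives $a(\sigma_a)$ for each $a\in\bar S$, and no other value atom. So it is an explanation. Deleting a hypothesis of $a$ loses $a(\sigma_a)$. Unless $a\in A$, it also loses the atom of a child in $S$, and so on until an atom of $H'$ is lost. Hence the explanation is minimal.

Conversely, let $E$ be a minimal explanation, and fix proofs of the atoms of $H'$. By consistency each variable has at most one switch in $E$ and at most one derived value. All its occurrences in the proofs therefore use the same ground rule. The variables that use the $on$ rule form a rooted set $S$, and the hypotheses used form some $E(S,\sigma)\subseteq E$. Minimality gives equality.

To list the rooted sets, start with the variables of $A$ pending. Repeatedly declare the first pending variable on or off, and if it is on, add its previously unseen parents to the list. With at most $m$ variables on, there are at most $|A|+km$ binary decisions. For each resulting set there are at most $d^{km}$ choices of $\sigma$. This proves the count.

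For $0\le z\le1$, we can sample $P_z$ by drawing independent switches and then drawing values, using the default row for each variable that is off. The search above, when it follows these switches, returns $S$ exactly when $S$ is on and $\bar S\setminus S$ is off. This event has probability $z^{|S|}(1-z)^{|\bar S\setminus S|}$. Given it, no variable of $\bar S$ consults a variable outside $\bar S$, so $\sigma$ has probability $P^\circ(E(S,\sigma))$. The identity follows on $[0,1]$. Both sides are polynomials, so it holds for all $z$. □

For the next two proofs, fix a topological order. If $a$ is the last member of $A$ and $B=A\setminus\{a\}$, then

$$T(A)=\mathbf 1[J_a\ne\emptyset]+T(B\cup J_a). \tag{3}$$

Moreover, for each fixed set $D$ of variables preceding $a$, the count $T(D)$ is independent of $J_a$.

**Proof of lemma 3.3:** For $z\in\{0,1\}$ both sides equal one. Otherwise put $s=|z|/R\in(0,1)$. Then $1-s=|1-z|/R$, and

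$$\frac{|z|^2}{s}+\frac{|1-z|^2}{1-s}=R^2. \tag{4}$$

We compare $P_z$ with the probability distribution $P_s$. Every zero of $K_a^s$ is a zero of $K_a^z$, so $P_z$ vanishes wherever $P_s$ does. Define

$$\Phi(A)=\sum_{H:\,P_s(H)>0}\frac{|P_z(H)|^2}{P_s(H)}.$$

By Cauchy–Schwarz, $\sum_H|P_z(H)|\le\Phi(A)^{1/2}$. We prove $\Phi(A)\le\mathbb E R^{2T(A)}$ by induction on the position of the last member $a$ of $A$. For $A=\emptyset$ both sides equal one.

Let $B=A\setminus\{a\}$, and fix an assignment $y$ to $B$ with $P_s(y)>0$. Define vectors on the parent tuples of $a$ by

$$u(\pi)=P_z(y,\pi),\qquad p(\pi)=P_s(y,\pi),$$

both being zero if $y$ and $\pi$ disagree on a shared variable. Let $\delta$ be the unit mass at $\pi_a^\circ$, and put

$$\tilde u=zu+(1-z)u_\emptyset\delta,\qquad\tilde p=sp+(1-s)p_\emptyset\delta .$$

All rows of all tables sum to one, so the variables after $a$ can be summed out. As $B$ precedes $a$, this gives

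$$P_z(y,\,a=\cdot)=\tilde uK_a,\qquad P_s(y,\,a=\cdot)=\tilde pK_a .$$

Both vectors now pass through the same real table. By definition 2.1, the contribution of $y$ to $\Phi(A)$ is at most $\mathbb E\|\tilde u_J\|^2_{\tilde p_J}$, where $J=J_a$.

If $J=\emptyset$, then $\tilde u_J=u_J$ and $\tilde p_J=p_J$. If $J\ne\emptyset$, then (2), the merging of coordinates, and (4) give

$$\|\tilde u_J\|^2_{\tilde p_J}\le\frac{|z|^2}{s}\|u_J\|^2_{p_J}+\frac{|1-z|^2}{1-s}\|u_\emptyset\|^2_{p_\emptyset}\le R^2\|u_J\|^2_{p_J}.$$

For fixed $J$, the sum of $\|u_J\|^2_{p_J}$ over $y$ is $\Phi(B\cup J)$. Therefore

$$\Phi(A)\le\mathbb E\big[R^{2\cdot\mathbf 1[J_a\ne\emptyset]}\,\Phi(B\cup J_a)\big].$$

Every member of $B\cup J_a$ precedes $a$. The induction hypothesis and (3) finish the proof. □

**Proof of lemma 4.1:** The same induction applies. By (3), and since every $\gamma_b\ge1$,

$$\mathbb E\Lambda^{T(A)}\le\mathbb E\Big[\Lambda^{\mathbf 1[J_a\ne\emptyset]}\prod_{b\in B\cup J_a}\gamma_b\Big]\le\gamma_a\prod_{b\in B}\gamma_b.\qquad\square$$

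**Proof of lemma 3.4:** For $N=1$ we have $\varphi(\zeta)=\zeta$, and the maximum is attained at $\zeta=-2$.

In general, write $\zeta=r\omega$ with $r=1+1/N$ and $|\omega|=1$. Since $(r^l-1)/l$ increases with $l$,

$$\Big|\sum_{l=1}^N\frac{\zeta^l-\omega^l}{l}\Big|\le r^N-1<2 .$$

Let $t=\min(N,\lfloor1/|1-\omega|\rfloor)$, with $t=N$ if $\omega=1$, and let $L_0=0$. Then

$$\Big|\sum_{l=1}^t\frac{\omega^l-1}{l}\Big|\le t\,|1-\omega|\le1 .$$

If $t<N$, any sum of consecutive powers of $\omega$ has modulus at most $2/|1-\omega|$. Summation by parts gives

$$\Big|\sum_{l=t+1}^N\frac{\omega^l}{l}\Big|\le\frac{2}{(t+1)|1-\omega|}\le2 .$$

So $\varphi(\zeta)$ lies within $5/L_N$ of the point $L_t/L_N\in[0,1]$, and the bound follows. □

## B Proofs of the Lower Bounds

**Proof of proposition 5.1:** In a given world, call a parent $b$ *pivotal* for $a$ if changing $b$ alone changes $\psi_a(\omega_a,\cdot)$. A rule for $a$ whose body is true must mention every pivotal parent, since otherwise it would still fire after the change. So if a chain of pivotal parents leads from the terminal to a source, every proof of the terminal's value from true hypotheses involves at least $h+1$ variables.

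Every variable is uniform, and the parents of $a$ are independent of each other and of $\omega_a$. Changing one parent moves the row of the table by $\theta$ in total variation, so each parent is pivotal with probability at least $\theta$. Flipping a pivotal parent preserves probability and pivotality, and flips $a$. The same bound therefore holds conditionally on either value of $a$.

Let $Z$ count the pivotal parents of $a$. For $0\le s\le1$, convexity gives $s^Z\le1-(1-s^k)Z/k$, so

$$\mathbb E[s^Z\mid a=v]\le1-\theta+\theta s^k .$$

As $k\theta>1$, the right side has a fixed point $s_*\in(0,1)$.

Given $\omega_a$ and the parent values, the parents' subtrees are independent, and each is conditioned only on the value of its own terminal. By induction on height, the probability that no pivotal chain reaches a source is at most $s_*$, given either value of the terminal. □

**Proof of theorem 5.2:** We use two tables with $k$ parents.

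- The *OR table* gives 1 with probability $\eta$ if some parent is 1, and gives 0 if no parent is 1. Its coefficient is at most $\eta$, by section 2.2.
- The *majority table* agrees with the majority of the parents with probability $(1+\theta)/2$.

Let $f(\xi)$ be the probability of 1 when the parents are independent and each is 1 with probability $\xi$. Write $f^h$ for the $h$-fold iterate.

*Reading tables.* Take an OR tree of height $h$ whose sources are constantly 0, so that the terminal is 0. Suppose the algorithm reads fewer than half of the source tables. Change the unread sources to be constantly 1. The algorithm's answer is unchanged.

Realise each OR table by an independent coin with success probability $\eta$. The set of sources joined to the terminal through successes is nonempty with probability $f^h(1)$. Given that it is nonempty, a uniformly chosen member is uniform over all sources, by symmetry. So in the changed network the terminal is 1 with probability at least $f^h(1)/2$. It follows that an algorithm with error $\varepsilon<f^h(1)/4$ must read at least $k^h/2$ tables.

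Here $f(\xi)=\eta(1-(1-\xi)^k)$. If $k\eta=1$, the inequality $(1-\xi)^k\le1/(1+k\xi)$ gives $1/f(\xi)\le1/\xi+k$. Hence $f^h(1)\ge1/(1+kh)$, and taking $h=\Theta(1/\varepsilon)$ proves part 1. If $k\eta>1$, then $f$ has a positive fixed point, which bounds $f^h(1)$ from below. This proves the first claim of part 2.

*Hardness.* We adapt the multiplexing of von Neumann [1956]. The condition $\theta\mu_k>1$ is the threshold for noisy formulas of Evans and Schulman [2003].

Use the OR table with $\xi_0=0$ for part 2, and the majority table with $\xi_0=1/2$ for part 3. In the second case

$$f'(\xi)=\theta k\binom{k-1}{(k-1)/2}\big(\xi(1-\xi)\big)^{(k-1)/2}.$$

In both cases $f$ is increasing and strictly concave on $[\xi_0,1]$, with $f(\xi_0)=\xi_0$ and $f'(\xi_0)>1$. So it has a unique fixed point $p_1>\xi_0$, and $f'(p_1)<1$.

Let $\beta>0$ be a small constant and $I_1=[\xi_0+\beta,1]$. For OR, put $p_0=0$ and $I_0=\{0\}$. For majority, put $p_0=1-p_1$ and $I_0=[0,\frac12-\beta]$. There is a $c<1$ such that $|f^h(\xi)-p_b|=O(c^h)$ uniformly for $\xi\in I_b$ and $b\in\{0,1\}$.

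A *bundle* is a list of $k^h$ variables. Given their values, let $\rho$ be the probability that a new tree with these variables as its sources has terminal 1. For a small constant $\tau>0$, say that the bundle *encodes* $b$ if $|\rho-p_b|\le\tau$. For OR and $b=0$, we require instead that all members are 0.

We claim that a bundle whose members are independent, with a common mean $\xi\in I_b$, encodes $b$ except with probability $O(c^h)$. For $b=1$, monotonicity of the table gives $f^h(1)-\rho\ge0$. This difference has mean $f^h(1)-f^h(\xi)=O(c^h)$, so Markov's inequality applies. For $b=0$ the claim is immediate for OR and follows by symmetry for majority.

Now take a circuit of size $g$ on random input bits, written with two-input AND and OR gates over literals. Give each input bit a fair source, and give each literal and gate a bundle.

A member of a literal's bundle has the corresponding source as its only parent. If the literal has value $b$, the member is 1 with probability $\eta b$ in the OR case, and $\frac12+\theta(b-\frac12)$ in the majority case.

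A member of a gate's bundle has two parents $y,y'$. They are the terminals of two new trees, private to that member, built on the gate's two input bundles.

- In the OR case, the member is 1 with probability $\eta(y\wedge y')$ or $\eta(y\vee y')$, according to the gate.
- In the majority case, it is 1 with probability $\frac12+\frac\theta4(y+y'-t)$. Here $t$ is a fixed rational in $(p_0+p_1,\,2p_1)$ for an AND gate, and in $(2p_0,\,p_0+p_1)$ for an OR gate.

All these tables lie in the required class. Given everything constructed earlier, the members of a bundle are independent with a common mean. Choose $\tau$, and then $\beta$, small enough. This mean then lies in $I_b$ for the correct value $b$, whenever the input bundles encode their correct values. The same holds for the literals.

Let the query be the terminal of one more tree, built on the output bundle. If the circuit accepts with probability $\alpha$, a union bound gives

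$$\big|P(\text{query}=1)-p_0-(p_1-p_0)\alpha\big|\le\tau+O(gc^h).$$

With $\tau$ small and $h=O(\log g)$, the right side is at most $(p_1-p_0)/10$. The network has $O(gk^{2h})$ variables and is built deterministically in polynomial time. An estimate within $(p_1-p_0)/20$ separates $\alpha\le1/3$ from $\alpha\ge2/3$, and that problem is complete for promise-BPP. □
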